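# Query by Committee, Random Linear Separators and Distributions of Linear Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Query By Committee* (QBC) learns a random linear separator in $\mathbb R^n$ from exponentially fewer labels than a passive learner, provided that the instances are nearly uniform on the sphere. We show that in high dimension uniformity can be replaced by a condition on entropy alone: every spherical cap of some fixed radius has probability $e^{-\Omega(n)}$. This condition holds for every density bounded by $e^{O(n)}$ times the uniform one, and for the uniform distribution on any $2^{\Omega(n)}$ points of the Boolean cube.

Let the target be a uniformly random homogeneous separator and let the labels be noiseless. Fix the confidence, let $n$ be large, and let $\epsilon\ge\exp(-n^{c})$ for a small absolute constant $c$. Then a polynomial time committee algorithm reaches error $\epsilon$ with $n\cdot\mathrm{polylog}(n/\epsilon)$ labels under every such distribution. The two-member QBC rule needs $\mathrm{poly}(n)$ labels. We also prove that the target cannot be taken to be worst case, and that $e^{O(n)}$ cannot be replaced by $e^{O(n\log\log n)}$. The main tool is a decomposition of the slightly smoothed distribution into pieces whose thin random slices have nearly Gaussian first and second moments.

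## 1 Introduction

An active learner sees many unlabeled instances and pays only for the labels it requests. QBC [SOS92] requests a label when two random hypotheses from the version space disagree on it. Freund et al. [FSST97] proved that the number of labels it needs for a random linear separator is logarithmic in $1/\epsilon$, if the sample density is bounded above and below by constants. Fine, Gilad-Bachrach and Shamir [FGS] implemented the algorithm in polynomial time by random walks. They also took up the question of which sample distributions are really needed, and proposed the one-sided condition $\mu\le\gamma U$, where $U$ is uniform. We return to their argument in section 5.

Later work enlarged the class of distributions in several ways.

- Efficient algorithms are known for log-concave [BL13] and $s$-concave [BZ17] distributions. They handle every target and every $\epsilon$, but they depend on the shape of the density.
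- Smooth densities give logarithmic rates as $\epsilon\to0$ [Fri09], and arbitrary distributions give $o(1/\epsilon)$ labels [BHV10, YHC11]. These statements are asymptotic for a fixed distribution.
- Sharma [Sha26] obtains $O(n\log^3n\log\frac n{\epsilon\delta})$ labels when the distribution has full support and gives hyperplanes measure zero. He also shows that the number of unlabeled instances cannot be bounded over this class.
- Greedy splitting is competitive with the best strategy on a given pool [Das04, GSS13]. This does not tell when the best strategy is good. Indeed, on some pools of exponentially many well separated points, a worst-case target forces every label to be requested [GSS13].

We keep the Bayesian setting of QBC and assume nothing about shape, support or the existence of a density.

**Definition 1.** *Let $0<\theta<\pi/2$ and $0<\alpha\le1$. A probability measure $\mu$ on $S^{n-1}$ is $(\theta,\alpha)$-spread if $\mu\{x:\langle x,v\rangle\ge\cos\theta\}\le e^{-\alpha n}$ for every unit vector $v$.*

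### 1.1 Summary of Results

Let $n\ge2$, let $\epsilon,\delta\in(0,\frac12]$, and put
$$L=\frac{\ln(n/\epsilon\delta)}{\alpha\sin\theta}.$$
Our upper bounds assume that $\mu$ is $(\theta,\alpha)$-spread, that the target is uniformly random, and that
$$L\le n^{c_0},\tag{1}$$
where $c_0>0$ is a small absolute constant.

The main result (Theorem 1) is that a committee algorithm reaches error $\epsilon$ with probability $1-\delta$ using
$$n\,L^{O(1)}(L/\delta)^{O(\cot^2\theta)}$$
labels. For fixed $\theta,\alpha,\delta$ this is $n\cdot\mathrm{polylog}(n/\epsilon)$, and the time and the number of instances are polynomial. Already the uniform distribution requires $\Omega(n\log\frac1\epsilon)$ labels [KMT93]. The two-member QBC rule, which needs no knowledge of $\theta$ or $\alpha$, satisfies the same bound with $n/\delta$ in place of $L/\delta$ (Theorem 2).

A lower bound (Theorem 3) shows that for small $\theta$ every learner must pay $\delta^{-\Omega(\cot^2\theta)}$. It also shows that the random target is necessary.

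The proof has three parts. We decompose $\mu$ by repeatedly removing the part seen through a best fitting Gaussian window (Lemma 1). In each piece, the instances near a random hyperplane surround it in all directions (Lemmas 2 and 3). Hence a typical version space either has small error or is split fairly evenly by many instances (Lemma 4).

Several ingredients have predecessors. Eldan [Eld20] decomposes arbitrary measures by Gaussian tilts so as to bound covariances. We also need concentration of quadratic forms after whitening. Hall and Li [HL93], Leeb [Lee13] and Steinberger and Leeb [SL18] proved that conditional moments given a random projection are nearly Gaussian, under density and moment assumptions. Lemma 2 is a result of that kind which holds far into the tails, with very small failure probability. Its use of hypercontractivity follows Klartag and Regev [KR11], and its condition on quadratic forms appears in [BCG20]. The Auerbach basis argument in App. B is from [LS10].

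### 1.2 Mathematical Notation

A vector $w$ defines $c_w(x)=+1$ if $\langle x,w\rangle>0$, and $c_w(x)=-1$ otherwise. We write $d_\mu(v,w)=\mu\{c_v\ne c_w\}$. Only the direction of $w$ matters, so we take the prior $\mathcal D$ to be the standard Gaussian measure. For a convex set $V$ of positive measure, $\mathcal D_V$ is $\mathcal D$ conditioned on $V$, and $E_V$ is the corresponding expectation. Put
$$p_V(x)=\mathcal D_V\{v:c_v(x)=1\},\qquad q_V=p_V(1-p_V),\qquad \mathrm{dis}(V)=2\int q_V\,d\mu .$$
Thus $\mathrm{dis}(V)$ is the expected distance between two independent hypotheses from $V$.

The standard normal density is $\varphi$, and $\varphi(I)=\int_I\varphi$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We fix
$$\eta=e^{-L^3},\quad \omega=\eta^{1/3},\quad B=L^5,\quad T=L^3,\quad s^2=4\cot^2\theta+1/L .$$
The letter $C$ denotes absolute constants, and **$X\lesssim Y$ means $X\le L^CY$**. The constant $c_0$ is chosen last. By (1) we may therefore assume that $n$ and $L$ are large, and that any fixed power of $L$ is smaller than any fixed positive power of $n$. We also use $n/\epsilon\delta\le e^L$, $\ \alpha\sin\theta\ge1/L$ and $\cot^2\theta\,\ln(n/\delta)\le L^2$.

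### 1.3 Preliminary Observations

Given the history of a learner whose version space is $V$, the target has law $\mathcal D_V$. So a hypothesis drawn from $\mathcal D_V$ has expected error $\mathrm{dis}(V)$.

The following distributions are spread.

1. *Bounded densities.* A cap of radius $\theta$ has uniform measure at most $\sin^{n-1}\theta$. So if $\mu\le e^{\beta n}U$, then $\mu$ is $(\theta,\alpha)$-spread with $\sin\theta=e^{-2(\alpha+\beta)}$.
2. *Subsets of the cube.* Let $\mu$ be uniform on at least $2^{\beta n}$ points of $\{\pm n^{-1/2}\}^n$. Two points in one cap differ in at most $n\sin^2\theta$ coordinates. Choose $\sin^2\theta\le\frac12$ with binary entropy $\beta/2$. Then $\alpha=\beta/3$ works.
3. *Separated pools.* The uniform distribution on at least $e^{\alpha n}$ points with pairwise angles above $2\theta$ is $(\theta,\alpha)$-spread.

Mixtures of $(\theta,\alpha)$-spread measures are $(\theta,\alpha)$-spread. Conditioning on an arbitrary event of probability at least $e^{-\alpha n/2}$ only halves $\alpha$.

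### 1.4 A Few Results about Convex Sets and Gaussian Measures

**Fact 1.** Let $X$ be a log-concave random vector, let $F$ be a seminorm, and let $m=EF(X)$. For all $t>0$,
$$\Pr[F(X)>tm]\le Ce^{-t/C}\ \text{ [Bor74]},\qquad \Pr[F(X)<tm]\le Ct\ \text{ [Lat99]}.$$
Linear images and products of log-concave measures are log-concave. For convex $V$, the measure $\mathcal D_V$ is log-concave and its covariance is at most $I$ [BL76].

**Fact 2** (hypercontractivity [Jan97]). Let $S$ be a polynomial of degree $k$ in a Gaussian vector, with values in a Euclidean space. Then $\|S\|_p\le p^{k/2}\|S\|_2$ for $p\ge2$.

**Fact 3** [Tro12]. For symmetric $n\times n$ matrices $M_i$ and independent standard normal $g_i$,
$$\Pr\Big[\big\|\textstyle\sum g_iM_i\big\|\ge t\Big]\le2n\,e^{-t^2/2\sigma^2},\qquad \sigma^2=\big\|\textstyle\sum M_i^2\big\|.$$

**Fact 4.** Let $V$ be a cone given by $k$ linear inequalities. Its intersection with the unit ball contains a ball of radius $\mathcal D(V)/n$ [FGS, Lemma 1]. If $\mathcal D(V)\ge r$, then the direction of a sample from $\mathcal D_V$ can be generated within total variation distance $\kappa$ in $\mathrm{poly}(n,k,\log\frac1r,\log\frac1\kappa)$ arithmetic operations [GLS88, LS93].

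## 2 Two Committee Algorithms

Both algorithms use the usual oracles. *Sample* returns $x\sim\mu$, *Label* returns its true label, and *Gibbs* returns a hypothesis from $\mathcal D_V$ for the current version space $V$. With the absolute constant $C_1$ of Lemma 4, put
$$g=L^{-C_1}(L/\delta)^{-C_1\cot^2\theta},\qquad g_1=L^{-C_1}(n/\delta)^{-C_1\cot^2\theta}.$$
Both numbers are at least $e^{-O(L^2)}$.

### 2.1 Using a Large Committee (IGM)

The first algorithm requests a label only when its expected information gain is large enough. We borrow the name *Information Gain Machine* from the closing section of [FGS]. Committees with many members go back to [SOS92].

**Algorithm IGM.** Let $N=\lceil L^3/g\rceil$, $t=\lceil L^3/(g_1\epsilon\delta)\rceil$ and $K=\lceil nL^3/g\rceil$.

1. Draw $x$ from *Sample* and $N$ hypotheses from *Gibbs*.
2. **If** each of the two labels gets at least $gN/2$ votes, **then** request the label of $x$.
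3. **If** $t$ instances in a row have passed without a request, or $K$ labels have been requested, **then** output a fresh *Gibbs* hypothesis. **Else** go to step 1.

### 2.2 Using Two Members (QBC)

QBC draws two hypotheses for each instance and requests the label if they disagree. After $k$ labels it stops once
$$t_k=\Big\lceil\frac8{\epsilon\delta}\ln\frac{16(k+1)^2}\delta\Big\rceil$$
instances in a row have passed without a request. It then outputs a fresh *Gibbs* hypothesis. The query rule is that of [FSST97], and only the value of $t_k$ is adjusted.

## 3 Round Measures and Their Slices

Let $\bar\mu$ be the law of $\bar x=x+\eta u$, where $x\sim\mu$ and $u$ is independent and uniform in the unit ball. This smoothing is used only in the analysis. The angle between $x$ and $\bar x$ is at most $\pi\eta/2$, so
$$\Pr_{w,x,u}[c_w(x)\ne c_w(\bar x)]\le\eta.\tag{2}$$

**Definition 2.** *A probability measure is* round *if it is the law of $a+\rho\,\Gamma^{1/2}y$, where $\Gamma\succ0$, $\operatorname{tr}\Gamma=1$, $Ey=0$, $Eyy^\top=I$, and:*

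- **(R1)** *$Ee^{\langle u,y\rangle}\le e^{B|u|^2/4}$ for all $u$.*
- **(R2)** *$E\exp(y^\top My/B)\le\det(I-M)^{-1/B}$ for symmetric $M$ with $\|M\|<1$, and $\operatorname{Var}(y^\top My)\le B\|M\|_F^2$ for all $M$.*
- **(R3)** *$\|\Gamma\|\le L^4/n$ and $|a|\le s\rho$.*

There is no lower bound on the eigenvalues of $\Gamma$, so a round measure may be extremely thin in many directions.

**Lemma 1.** *There are finitely many round measures $\nu_i$ and weights $\pi_i>0$ such that $\bar\mu-\sum\pi_i\nu_i$ is a nonnegative measure of mass at most $\eta$.*

*Proof.* Put $A=\alpha n/100\ge n/(100L)$. Let $\mu'\le\bar\mu$ have mass at least $\eta$. We find a round $\nu$ and a number $Z\ge e^{-4A}$ with $Z\nu\le\mu'$. Subtracting $Z\nu$ and repeating proves the lemma.

For $a\in\mathbb R^n$ and $R\succ0$ let $Q=AI+R$, and define
$$Z(a,R)=\int e^{-(x-a)^\top Q(x-a)}\,d\mu'(x),\qquad F(a,R)=(\det R)^{1/B}\,Z(a,R).$$
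The measure $\mu'$ lives in the ball of radius $1+\eta$ and has density at most $(\sqrt n/2\eta)^n$. Integrate in an eigenbasis of $R$, with eigenvalues $r_j$. This bounds $F$ by a constant times
$$e^{-A(|a|-2)_+^2}\prod_j r_j^{1/B}\min\big(3,\sqrt{\pi/r_j}\big).$$
All factors are bounded, and they tend to zero as $|a|\to\infty$, $r_j\to0$ or $r_j\to\infty$ respectively. Hence $F$ attains its maximum, at $(a,R)$ say. Let $\nu=Z^{-1}e^{-(x-a)^\top Q(x-a)}\mu'$.

*The mass.* We have $F(a,R)\ge F(0,I)\ge e^{-2A}$. The density bound gives $Z\le\eta^{-2n}(\det R)^{-1/2}$, so
$$(\det R)^{1/B}\le e^{4n/L^2}Z^{-2/B}\le e^AZ^{-2/B}.$$
Thus $Z^{1-2/B}\ge e^{-3A}$, and $Z\ge e^{-4A}$.

*Concentration.* Let $x\sim\nu$. Moving $a$ by $Q^{-1}u/2$ does not increase $F$. This says that
$$Ee^{\langle u,x-a\rangle}\le e^{u^\top Q^{-1}u/4}.\tag{3}$$
So $Ex=a$, and the covariance $\Sigma$ of $x$ satisfies $\Sigma\preceq I/(2A)$. Put $y=(BR)^{1/2}(x-a)$. Since $Q\succeq R$, (3) gives (R1).

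Replacing $R$ by $R^{1/2}(I-M)R^{1/2}$ does not increase $F$ either. This is the first part of (R2). Apply it to $tM$, take logarithms, and expand at $t=0$. The linear terms must agree, so $Eyy^\top=I$. The quadratic terms give the variance bound, which extends to all $M$ by symmetrization. In particular $\Sigma=(BR)^{-1}$, and we set $\rho^2=\operatorname{tr}\Sigma$ and $\Gamma=\Sigma/\rho^2$.

*The center.* For every unit vector $v$,
$$\nu\{\langle x,v\rangle\ge\cos\theta+\eta\}\le e^{4A-\alpha n}\le\tfrac12 .$$
Chebyshev's inequality in the direction of $a$ now gives $|a|\le\cos\theta+3/\sqrt A$. Therefore $\rho^2\ge(1-\eta)^2-|a|^2\ge\frac12\sin^2\theta$. It follows that $\|\Gamma\|\le100L^3/n$ and $|a|^2/\rho^2\le4\cot^2\theta+3600L^3/n$. This gives (R3). □

Fix a round $\nu$. To a hypothesis $v$ we attach, linearly, the coordinates
$$b(v)=\Gamma^{1/2}v,\qquad \tau(v)=-\langle a,v\rangle/\rho,\qquad \Phi_v=(b(v),\tau(v))\in\mathbb R^{n+1}.$$
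We regard $\Psi=(b,\tau)$ also as the function $\Psi(y)=\langle y,b\rangle-\tau$, so that $\langle x,v\rangle=\rho\,\Phi_v(y)$. By (R1), every $\Psi$ satisfies
$$\nu\{|\Psi(y)|>2L^6|\Psi|\}\le2e^{-L^7}.\tag{4}$$
Partition $[-T,T]$ into *grid intervals* of equal length between $\eta$ and $2\eta$. Each has $\varphi(I)\ge e^{-L^6}$.

**Definition 3.** *A vector $w$, with $b=b(w)$, is* regular *for $\nu$ if $|\tau(w)|\le T-2$, if $\big||b|-1\big|\le n^{-1/5}$, and if for every grid interval $I$ and every unit vector $u\perp b$,*
$$\left|\frac{E\big[\langle y,u\rangle^j;\ \langle y,b\rangle\in I\big]}{\varphi(I)}-m_j\right|\le n^{-1/5}\qquad(j=0,1,2),\tag{5}$$
*where $(m_0,m_1,m_2)=(1,0,1)$.*

**Lemma 2.** *A vector $w\sim\mathcal D$ is regular for a given round $\nu$ with probability at least $1-\eta$.*

The proof is in App. A. A regular $w$ has $\frac12\le|\Phi_w|\le T$.

**Lemma 3.** *Let $w$ be regular for $\nu$, and let $\tau=\tau(w)$.*

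1. *For $r\ge0$ we have $\nu\{|\Phi_w(y)|\le r\}\lesssim r+\eta$. For $r\le1/T$ the bound improves to $\varphi(\tau)(r+\eta)$.*
2. *For every $v\neq0$ we have $d_\nu(v,w)\ge L^{-21}\varphi(\tau)\sin\angle(\Phi_v,\Phi_w)-\eta$.*

*Proof.* Let $G=\langle y,b(w)\rangle$. For part 1 we may assume $r\le1$. Cover $[\tau-r,\tau+r]$ by grid intervals of total length at most $2r+4\eta$, and use (5) with $j=0$. If $r\le1/T$, then $\varphi\le3\varphi(\tau)$ on these intervals.

For part 2, scale $v$ so that $|\Phi_v|=1$, and let $S$ be the sine. Write
$$\Phi_v(y)=\lambda(G-\tau)+\sigma\zeta+t,$$
where $\zeta=\langle y,u\rangle$ for a unit vector $u\perp b(w)$, and $\sigma\ge0$. Then $|\lambda|\le2$ and $\sigma+|t|\ge S$.

Let $E_I=E[\,\cdot\,;G\in I]/\varphi(I)$. By (R1), the event $|\zeta|>L^6$ contributes at most $1/n$ to $E_I\zeta^2$. So (5) gives $E_I|\zeta|\ge L^{-6}/2$. Since $|E_I\zeta|\le n^{-1/5}$, we get
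$$L^{-6}/5\le E_I\zeta_+\le2L^{-7}+L^6E_I\mathbf 1\{\zeta\ge L^{-7}\}+1/n .$$
Hence $\nu\{\zeta\ge L^{-7},\,G\in I\}\ge L^{-13}\varphi(I)$. The same holds for $-\zeta$.

Suppose $t\ge0$. If $\zeta\ge L^{-7}$ and $\tau-SL^{-7}/4<G<\tau$, then $\Phi_v(y)>0>\Phi_w(y)$. This range of $G$ contains grid intervals of total length at least $SL^{-7}/4-4\eta$, and on them $\varphi\ge\varphi(\tau)/2$. Summing over these intervals proves the bound. If $t<0$, use $-\zeta$ and the range to the right of $\tau$. □

## 4 Deriving the Main Results

The next lemma takes the place of the uniform lower bound on the information gain in [FSST97]. It is proved in App. B.

**Lemma 4.** *There is a function $f\ge0$ on $\mathbb R^n$, with $\int f\,d\mathcal D\le\delta/8$, that has the following property. Call a convex set $V$* admissible *if $E_Vf\le1$. If $V$ is admissible and $\mathrm{dis}(V)\ge e^{-L^2}$, then*
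$$\mu\{x:q_V(x)\ge g\}\ge g_1\,\mathrm{dis}(V).$$

**Theorem 1.** *Let $\mu$ be $(\theta,\alpha)$-spread, assume (1), and let the target be uniformly random. With probability at least $1-\delta$ over the target, the instances and its own choices, IGM, with Gibbs implemented by Fact 4,*

- *outputs a hypothesis of error at most $\epsilon$;*
- *uses at most $nL^C(L/\delta)^{C\cot^2\theta}$ labels;*
- *uses at most $m_0=nL^C(n/\delta)^{C\cot^2\theta}/(\epsilon\delta)$ instances;*
- *uses $m_0^{O(1)}$ arithmetic operations.*

*Proof.* Assume first that *Gibbs* is exact. The algorithm requests at most $K$ labels and sees at most $m=Kt\le e^{O(L^2)}$ instances. This gives the two counts. Let $V_k$ be the version space after $k$ labels. Each of the following five events has probability at most $\delta/8$.

(a) *Some $V_k$ is not admissible.* The numbers $E_{V_k}f$ form a nonnegative martingale of mean at most $\delta/8$, so Doob's maximal inequality applies.

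(b) *The hypotheses that agree with the target on the first $m$ instances have prior measure at most $e^{-nL^3/4}$.* By Sauer's lemma there are at most $(m+1)^n$ labelings. So the probability is at most $(m+1)^ne^{-nL^3/4}$.

(c) *The algorithm stops with $\mathrm{dis}(V)\le\epsilon\delta/8$, and its output has error above $\epsilon$.* This is Markov's inequality.

(d) *An instance with $\min(p_V,1-p_V)<g/4$ is queried.* By Chernoff's bound the probability is at most $me^{-gN/12}$.

(e) *The algorithm passes $t$ instances in a row at an admissible $V$ with $\mathrm{dis}(V)>\epsilon\delta/8$.* An instance with $q_V\ge g$ is queried with probability at least $\frac12$. By Lemma 4, each new instance is therefore queried with probability at least $g_1\epsilon\delta/16$. The probability of (e) is at most $Ke^{-L^3/16}$.

Suppose that none of these events occurs. If $K$ labels were requested, then $\mathcal D(V_K)\le(1-g/4)^K\le e^{-nL^3/4}$, which would imply (b). So the algorithm stops after $t$ instances without a request. By (a) and (e) it stops with $\mathrm{dis}(V)\le\epsilon\delta/8$, and by (c) its output is accurate.

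In such a run every version space has measure at least $e^{-nL^3/4}$, and *Gibbs* is called at most $mN+1$ times. Apply Fact 4 with $\kappa=\delta/(4(mN+1))$, and couple the implemented run with the exact one. This adds at most $\delta/4$ to the failure probability and gives the time bound. □

**Theorem 2.** *Under the same assumptions the conclusions of Theorem 1 hold for QBC, with the label bound $nL^C(n/\delta)^{C\cot^2\theta}$.*

*Proof.* Now let $K=\lceil nL^3/(g^2g_1)\rceil$ and $m=Kt_K$. Events (a), (b) and (c) are as before. Three more events have probability at most $\delta/8$ each.

(d′) *QBC stops with $\mathrm{dis}(V)>\epsilon\delta/8$.* Each instance is queried with probability $\mathrm{dis}(V)$. So the probability is at most $\sum_k\delta/(16(k+1)^2)$.

(e′) *QBC makes a query from the first $V_k$ with $k<K$ and $\mathrm{dis}(V_k)<e^{-L^2}$.* The probability is at most $t_Ke^{-L^2}$, and $t_K\le e^{2L}$.

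(f′) *The first $K$ queries are all made from version spaces to which Lemma 4 applies, and fewer than $gg_1K$ of them have $q_V\ge g$.* A queried instance has law proportional to $q_V\,d\mu$. By Lemma 4 it has $q_V\ge g$ with conditional probability at least $2gg_1$. Chernoff's bound gives $e^{-gg_1K/4}$.

Outside these six events, $K$ queries would force $\mathcal D(V_K)\le e^{-g^2g_1K}\le e^{-nL^3}$, which would imply (b). So QBC stops earlier, and its output is accurate. The *Gibbs* oracle is implemented as before. □

For example, let $\mu\le e^{n/\ln n}U$ and $\delta\ge1/n$. By section 1.3 we may take $\alpha=1/\ln n$ and $\cot^2\theta=O(1/\ln n)$. In the range (1), QBC itself then uses only $n\cdot\mathrm{polylog}(n/\epsilon)$ labels.

## 5 The Bayes Assumption and the Density Bound, Revisited

Let $\theta\le1/10$, and let $\mu_\theta$ be uniform on the cap of radius $2\theta$ about $e_1$. Then $\mu_\theta\le(C/\theta)^nU$. Moreover,
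$$\int_0^{2\theta}\sin^{n-2}t\,dt\ \ge\ 2(2\cos\theta)^{n-2}\int_0^\theta\sin^{n-2}t\,dt ,$$
so $\mu_\theta$ is $(\theta,\frac12)$-spread for $n\ge4$. The next proof uses the familiar difficulty of finding a rare class [Das04, DKM24].

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\theta\le1/10$, $\delta\le1/C$, $\cot^2\theta\,\ln\frac1\delta\le n/C$ and $\epsilon\le\delta^{C\cot^2\theta}$. Suppose that a learner knows $\mu_\theta$, may query any point of its support, and makes at most $\frac14\delta^{-\cot^2\theta/9}$ queries. Then for a uniformly random target its error exceeds $\epsilon$ with probability at least $2\delta$. For some fixed target this probability is at least $\frac12$.*

*Proof.* Write $w=(w_1,w')$ and let $t=\sqrt{\ln(1/\delta)}$. The event $w_1\in[t,t+1]$ has probability at least $4\delta$. We condition on it and show that the learner fails with probability at least $\frac12$. Both claims follow.

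A point of the cap has the form $(\cos\vartheta,\ e\sin\vartheta)$, with $|e|=1$ and $\vartheta\le2\theta$. It is negative only if $\langle e,w'\rangle\le-t\cot2\theta$. Since $\cot2\theta\ge0.49\cot\theta$, this has probability at most $p=\delta^{\cot^2\theta/9}$.

Fix the learner's coins, and let $h$ be its output when all answers are positive. By a union bound it outputs $h$ with probability at least $\frac34$. Let $X$ and $X_w$ be the negative regions of $h$ and $c_w$. Then $E\mu_\theta(X\cap X_w)\le p\,\mu_\theta(X)$. So with probability at least $1-2p$ we have $\mu_\theta(X\cap X_w)\le\mu_\theta(X)/2$. In that case the error of $h$ is at least $\mu_\theta(X_w)$.

With probability at least $\frac78$ we also have $|w'|\ge\sqrt n/2$. At least half of $\mu_\theta$ has $\vartheta\ge\theta$. Such a point is negative when
$$\langle e,w'/|w'|\rangle<-\lambda/\sqrt n,\qquad \lambda=2(t+1)\cot\theta\le\sqrt n/4 .$$
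The vector $e$ is uniform and independent of $\vartheta$. One coordinate of $e$ has density $\Omega(\sqrt n)(1-z^2)^{n/2}$ at $z$. Integrating over $[\lambda/\sqrt n,2\lambda/\sqrt n]$ gives $\mu_\theta(X_w)\ge e^{-O(\lambda^2)}>\epsilon$. The learner thus fails with probability at least $\frac34-2p-\frac18\ge\frac12$. □

Two choices of parameters are of interest.

- Take $\theta=1/\ln n$ and a small constant $\delta$. The density is at most $(C\ln n)^n$, and $n^{\Omega(\ln n)}$ labels are needed at $\epsilon=n^{-O(\ln n)}$. So the density bound $e^{O(n)}$ is optimal up to a factor $\log\log n$ in the exponent.
- Take $\theta=1/10$ and let $\delta$ be a small power of $\epsilon$. For every small $\epsilon\ge e^{-n}$, some target requires $\epsilon^{-\Omega(1)}$ labels. So the Bayes assumption cannot be removed.

Section 5 of [FGS] argues that the performance of QBC under $U$ transfers to every $\mu\le\gamma U$ and every target, with $\epsilon$ and $\delta$ multiplied by $\gamma$. The argument applies the density bound to a set of whole samples. For samples of size $m$, however, the available factor is $\gamma^m$. A transfer of the label bound would give $\mathrm{poly}(n,\log\frac\gamma{\epsilon\delta})$ labels, which Theorem 3 rules out. We have not used that argument.

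Theorem 1 also cannot be obtained by bounding the disagreement coefficient [Han14]. Let $x$ be the direction of $(z,\sigma tz,\sigma^2t^2z)$, where $z$ is uniform on $S^{n/3-1}$, $t$ is uniform on $[0,1]$, and $\sigma\ll\epsilon$. This distribution is a mixture of uniform measures on great subspheres, so it is spread with constant parameters. A typical target $(w_0,w_1,w_2)$ agrees with $\operatorname{sign}\langle z,w_0\rangle$ up to error $O(\sigma)$. For every $t_0$, the function
$$\operatorname{sign}\big[\big((t-t_0)^2-\epsilon^2/16\big)\langle z,w_0\rangle\big]$$
is a linear separator with error at most $\epsilon$. These separators disagree among themselves on almost every instance. So the coefficient at scale $\epsilon$ has its largest possible value, $1/\epsilon$.

## 6 Conclusions and Further Research

For a random linear separator in high dimension, linear entropy at one fixed angular scale is enough for efficient learning with a nearly optimal number of labels, down to error $\exp(-n^c)$. We have not tried to optimize the exponents of $L$, and they are large.

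Three questions remain. Condition (1) requires entropy $\alpha n\ge n^{1-c_0}$, and we do not know whether $\mathrm{polylog}(n/\epsilon)$ entropy suffices for a polynomial label bound. We do not know whether the range of $\epsilon$ extends to $e^{-\Omega(n)}$. Finally, noisy labels destroy the log-concavity of the posterior, which we use both in the analysis and in the sampler.

## A Proof of Lemma 2

Let $p=L^4$, and let $\|\cdot\|_p$ denote the norm over $w\sim\mathcal D$. If $\|X\|_p\lesssim Y$, then by Markov's inequality $|X|\lesssim Y$ except with probability $e^{-L^4}$. We discard $O(T/\eta)$ events, each of probability $e^{-\Omega(L^4)}$. Their union has probability below $\eta$.

The variable $\tau(w)$ is a centered Gaussian of variance at most $s^2\le5L^2$. So $|\tau|\le T-2$ outside one such event. The quadratic polynomial $|b|^2-1$ has mean $0$ and variance $2\|\Gamma\|_F^2\le2\|\Gamma\|$. By Fact 2, $\||b|^2-1\|_p\lesssim n^{-1/2}$. It remains to prove (5). Put $G=\langle y,b\rangle$ and $\zeta=\langle y,u\rangle$.

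**Truncation.** Let $r=|\Gamma^{1/2}y|$ and $e=\Gamma^{1/2}y/r$, so that $G=r\langle e,w\rangle$. Apply (R2) to $M=\pm\sqrt nL^{-2}\Gamma$. Here $\|M\|\le\frac12$ and $\|M\|_F\le1$, so $-\ln\det(I-M)\le\operatorname{tr}M+1$. This gives
$$\Pr\big[|r^2-1|>L^{14}/\sqrt n\big]\le4e^{-L^7}.$$
Let $\chi(y)$ be the indicator of the complementary event. By Cauchy–Schwarz, (R1) and $\varphi(I)\ge e^{-L^6}$, inserting $\chi$ changes the ratio in (5) by at most $1/n$.

**Hermite expansion.** Let $H_k$ be the orthonormal Hermite polynomials. Their recurrence gives $|H_k(t)|\le(1+|t|)^k$. For unit vectors $e,e'$ we have $E_wH_k(\langle e,w\rangle)H_l(\langle e',w\rangle)=\delta_{kl}\langle e,e'\rangle^k$. Fix a grid interval $I$ with midpoint $t_I$, and put
$$\beta_k(y)=\frac{\chi(y)}{\varphi(I)}\int_{I/r}H_k\varphi,\qquad S_{jk}(w)=E_y\big[\beta_k(y)H_k(\langle e,w\rangle)\,y^{\otimes j}\big].$$
Then we have an orthogonal expansion in $L^2(\mathcal D)$:
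$$E_y\big[\chi\,y^{\otimes j};\ G\in I\big]/\varphi(I)=\sum_{k\ge0}S_{jk}(w).$$
When $\chi=1$, a change of variable gives $|\varphi(I/r)/\varphi(I)-1|\lesssim n^{-1/2}$. Also, every point of $I/r$ is within $\lesssim n^{-1/2}$ of $t_I$. Hence, when $\chi=1$,
$$\sum_k\beta_k^2\le\frac2{\varphi(I)},\qquad|\beta_k|\le2(T+2)^k,\qquad|\beta_k-H_k(t_I)|\lesssim n^{-1/2}\ \ (k\le2).\tag{6}$$

**Degrees $k>j$.** Let primes refer to an independent copy of $y$. Then
$$E_w|S_{jk}|^2=E\big[\beta_k\beta_k'\langle e,e'\rangle^k\langle y,y'\rangle^j\big].$$
If $\chi\chi'=1$, then $|\langle e,e'\rangle|\le2|\langle y,\Gamma y'\rangle|$ and $|\Gamma y'|^2\le2L^4/n$. By (R1), $E\langle y,v\rangle^{2k}\le(CBk|v|^2)^k$ for every $v$. In particular $E\langle y,y'\rangle^4\lesssim E|y'|^4\le n^2+Bn$, where the last step uses (R2). Cauchy–Schwarz now gives a number $P=L^{O(1)}$ such that
$$E\big[\chi\chi'|\langle e,e'\rangle|^k|\langle y,y'\rangle|^j\big]\le Pn^{j/2}(Pk/n)^{k/2}\qquad(k\ge1,\ j\le2).\tag{7}$$

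Let $k_0=\lceil L^7\rceil$. For $k>k_0$ use $|\langle e,e'\rangle|^k\le|\langle e,e'\rangle|^{k_0}$ and the first bound in (6). This gives
$$E_w\Big|\sum_{k>k_0}S_{jk}\Big|^2\le2e^{L^6}Pn\,(Pk_0/n)^{k_0/2}\le e^{-L^7/2}.$$
So this tail has norm at most $1/n$, except with probability $e^{-L^4}$.

For $j<k\le k_0$, Fact 2 together with (6) and (7) gives
$$\|S_{jk}\|_p\le n^{j/4}(P'n^{-1/4})^k,\qquad P'=L^{O(1)}.$$
The sum of these bounds is $\lesssim n^{-1/4}$. Both estimates are in the Euclidean norm of tensors, so they hold for all unit vectors $u$ at once.

**Degrees $k\le j$.** When $|b|\le2$, the moments of $G$ and $\zeta$ of any fixed order are $\lesssim1$. By (6) and the truncation bound, uniformly in $u$,
$$\big|\langle S_{jk},u^{\otimes j}\rangle-H_k(t_I)\,E[H_k(G)\zeta^j]\big|\lesssim n^{-1/2}.$$
The term $k=0$ gives $m_j$. The term $j=k=1$ vanishes, because $E[G\zeta]=\langle b,u\rangle=0$. Let $\kappa_3$ and $\kappa_4$ be the third and fourth cumulant tensors of $y$. The two remaining expectations are
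$$E[G\zeta^2]=\kappa_3(b,u,u),\qquad \sqrt2\,E[H_2(G)\zeta^2]=\kappa_4(b,b,u,u)+|b|^2-1 .$$
It thus suffices to show that the operator norms of $\kappa_3(b,\cdot,\cdot)$ and $\kappa_4(b,b,\cdot,\cdot)$ have $\|\cdot\|_p\lesssim n^{-1/2}$.

For a symmetric matrix $M$,
$$\langle\kappa_3(v,\cdot,\cdot),M\rangle=\operatorname{Cov}(\langle y,v\rangle,\,y^\top My),$$
$$\langle\kappa_4(v,v',\cdot,\cdot),M\rangle=\operatorname{Cov}(\langle y,v\rangle\langle y,v'\rangle,\,y^\top My)-2v^\top Mv'.$$
So (R2) gives
$$\|\kappa_3(v,\cdot,\cdot)\|_F\le\sqrt B\,|v|,\qquad\|\kappa_4(v,v',\cdot,\cdot)\|_F\le(B+2)|v||v'|.\tag{8}$$
The matrix $\kappa_3(b,\cdot,\cdot)$ is a Gaussian series in the coordinates of $w$, with
$$\sigma^2=\sup_{|v|=1}\|\Gamma^{1/2}\kappa_3(v,\cdot,\cdot)\|_F^2\le B\|\Gamma\|\lesssim1/n .$$
Fact 3 gives the required bound.

For $\kappa_4$, let $b'$ be an independent copy of $b$. By symmetry,
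$$\kappa_4(b,b,\cdot,\cdot)-\kappa_4(b',b',\cdot,\cdot)=\kappa_4(b+b',b-b',\cdot,\cdot).$$
The vectors $b+b'$ and $b-b'$ are independent. Given $b+b'$, the right side is a Gaussian series, and (8) gives $\sigma^2\lesssim|b+b'|^2/n$. Since $\|b+b'\|_p\lesssim1$, its operator norm has $\|\cdot\|_p\lesssim n^{-1/2}$. By Jensen's inequality the same holds for $\kappa_4(b,b,\cdot,\cdot)$ minus its mean. Finally, for every unit vector $v$,
$$|E\kappa_4(b,b,v,v)|=|\langle\kappa_4(v,v,\cdot,\cdot),\Gamma\rangle|\le(B+2)\|\Gamma\|_F\lesssim n^{-1/2}.$$

The total error in (5) is therefore $\lesssim n^{-1/4}$. By (1) it is at most $n^{-1/5}$. □

## B Lemmas for Version Spaces

Fix a convex set $V$, write $q=q_V$, and let $v,v'$ be independent samples from $\mathcal D_V$. For a round $\nu$, let $\Lambda(v,v')=|\Phi_v\wedge\Phi_{v'}|$ be the area spanned by the two vectors. Put
$$\Delta=E\Lambda(v,v'),\qquad \xi=E|b(v)-Eb(v)|^2=\operatorname{tr}\big(\Gamma\operatorname{Cov}(\mathcal D_V)\big)\le1 .$$
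For $z\in(0,\infty]$, call $\nu$ *$z$-good* if $v$ is regular for $\nu$ with probability at least $1-\omega$, and $|\tau(v)|\le z$ with probability at least $\frac12$.

**Lemma 5.** *Let $\nu$ be $z$-good. Then $\Delta\lesssim1$, and:*

- (a) $\int q\,d\nu\lesssim\Delta+\omega$.
- (b) $\sqrt\xi\lesssim\Delta+n^{-1/5}$.
- (c) $\varphi(z)\Delta\lesssim\int q\,d\nu+\eta$.
- (d) *If $\xi\le L^{-23}$, then $\varphi(z)\Delta\lesssim\nu\{q\ge L^{-C}\}+\eta$, for an absolute constant $C$.*

*Proof.* Given a regular vector $w_0$, we write $\Phi_v=\lambda(v)\Phi_{w_0}+\Psi_v$ with $\Psi_v\perp\Phi_{w_0}$. Both parts are linear in $v$, and $|\Psi_v|\le2\Lambda(v,w_0)$.

*Parts (a) and (b).* We may assume $\Delta\le L^{-5}$, since otherwise both are trivial. Choose a regular $w_0$ with $E_v\Lambda(v,w_0)\le2\Delta$. By Fact 1, $|\Psi_v|\le L^4\Delta$ except with probability $\eta$. If $v$ is also regular, comparing $|b(v)|$ with $|b(w_0)|$ gives
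$$\big||\lambda(v)|-1\big|\le2L^4\Delta+3n^{-1/5}\le\tfrac12 .$$
The variable $\lambda(v)$ has a log-concave density. This density is monotone on one side of $0$, increasing toward $0$. On that side, the interval $\frac12\le|\lambda|\le\frac32$ has at most twice the mass of $|\lambda|<\frac12$, hence at most $4\omega$. So outside probability $6\omega$ the bounds above hold and $\lambda(v)$ has one fixed sign $\varsigma$.

For such $v$, the sign of $\Phi_v(y)$ is that of $\varsigma\Phi_{w_0}(y)$ unless $|\Phi_{w_0}(y)|\le2|\Psi_v(y)|$. By (4) and Lemma 3, this exception has $\nu$-measure $\lesssim\Delta+\eta$. Since $q(x)$ is at most the probability that $c_v(x)$ differs from any fixed label, (a) follows.

Such $v$ also satisfy $|b(v)-\varsigma b(w_0)|\lesssim\Delta+n^{-1/5}$. So the seminorm $|b(v)-b(v')|$ obeys this bound with probability at least $\frac12$. By Fact 1 its mean does too, and then so does its $L^2$ norm, which is $\sqrt{2\xi}$. This is (b).

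*Part (c).* The functions $v\mapsto E_{v'}\Lambda(v,v')$ and $v'\mapsto\Lambda(v,v')$ are seminorms. Two applications of Fact 1 give
$$\Pr[\Lambda(v,v')<t^2\Delta]\le Ct.$$
Regular pairs have $\Lambda\le T^2$, so $\Delta\lesssim1$.

Next, let $W$ be a set of regular vectors with $\mathcal D_V(W)\ge L^{-16}$, on which $\varphi(\tau(v))\ge\varphi_*$. Take $t=L^{-33}$. With probability at least $L^{-32}/2$ we have both $v,v'\in W$ and $\Lambda(v,v')\ge L^{-66}\Delta$. By Lemma 3,
$$\varphi_*\Delta\lesssim E\big[d_\nu(v,v');\ v,v'\in W\big]+\eta.\tag{9}$$
Taking for $W$ the regular vectors with $|\tau|\le z$ proves (c).

*Part (d).* With probability at least $\frac13$, the vector $v$ is regular, $|\tau(v)|\le z$ and $|b(v)-Eb(v)|\le L^{-11}$. Split $[-T,T]$ into intervals of length at most $L^{-11}$, and keep the one most likely to contain $\tau(v)$ for these $v$. We obtain a set $W_0$ of such vectors, with $\mathcal D_V(W_0)\ge L^{-15}$, whose image under $\Phi$ has diameter at most $3L^{-11}$.

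Choose $w_0\in W_0$ with $E_v\Lambda(v,w_0)\le L^{15}\Delta$, and let
$$W=\{v\in W_0:\Lambda(v,w_0)\le2L^{30}\Delta\}.$$
By Markov's inequality $\mathcal D_V(W)\ge L^{-16}$. Put $\varphi_0=\varphi(\tau(w_0))\ge\varphi(z)$. Every $v\in W$ satisfies
$$\lambda(v)\ge\tfrac12,\qquad \varphi(\tau(v))\ge\varphi_0/2,\qquad|\Psi_v|\le r:=\min(3L^{-11},4L^{30}\Delta).$$
By (4), each $v\in W$ agrees with $w_0$ outside the slab $S=\{|\Phi_{w_0}(y)|\le4L^6r\}$, up to $\nu$-measure $2e^{-L^7}$. Note that $4L^6r\le1/T$. So Lemma 3 and (9) give a number $P=L^{O(1)}$ with
$$\nu(S)\le P(\varphi_0\Delta+\eta),\qquad\int_Sq\,d\nu\ge\varphi_0\Delta/P-\eta .$$
If $\varphi_0\Delta\le2P\eta$, then (d) is trivial. Otherwise the integral is at least $\varphi_0\Delta/(2P)$, and $\nu(S)\le2P\varphi_0\Delta$. The points with $q<1/(8P^2)$ contribute at most $\varphi_0\Delta/(4P)$ to the integral. So the other points have measure at least $\varphi_0\Delta/(4P)$. □

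**Proof of Lemma 4.** Take the decomposition of Lemma 1, and use the index $i$ for quantities attached to $\nu_i$. The difficulty is that the remaining error may sit on pieces that are not good. To control this we attach two systems of weights to the pieces. Neither depends on $V$.

*First system.* Each $\Lambda_i(v,v')$ is a norm of $v\wedge v'$ in the space $\bigwedge^2\mathbb R^n$, whose dimension is below $n^2$. Take an Auerbach basis for the norm $\bar\Lambda=\sum\pi_i\Lambda_i$. This is a basis of unit vectors whose coordinate functionals have norm one. Let $\ell_i$ be the sum of the values of $\Lambda_i$ on this basis. Then $\Lambda_i\le\ell_i\bar\Lambda$. With $\bar\Delta=\sum\pi_i\Delta_i$ we get, for every $V$,
$$\Delta_i\le\ell_i\bar\Delta,\qquad\sum\pi_i\ell_i\le n^2.\tag{10}$$

*Second system.* Let $J_1$ be the set of all indices. Given a nonempty $J_l$, let $\Gamma^{(l)}$ be the $\pi$-weighted average of the $\Gamma_i$ over $J_l$. Let $\Pi_l$ project onto its eigenvectors with eigenvalue at least $L^{-25}/n$. Put
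$$J_{l+1}=\{i\in J_l:\operatorname{tr}((I-\Pi_l)\Gamma_i)>2L^{-25}\}.$$
By Markov's inequality $\pi(J_{l+1})\le\pi(J_l)/2$. We use the nonempty levels $l\le\lceil2L^3\rceil$. The indices that survive all these levels have weight at most $\eta$.

Let $M=\operatorname{Cov}(\mathcal D_V)\preceq I$, and let $\xi^{(l)}=\operatorname{tr}(\Gamma^{(l)}M)$ be the average of the $\xi_i$ over $J_l$. In $\xi_i=\|M^{1/2}\Gamma_i^{1/2}\|_F^2$, insert $\Pi_l+(I-\Pi_l)$ between the two factors. For $i\in J_l\setminus J_{l+1}$ this gives
$$\xi_i\le2\|\Gamma_i\|\operatorname{tr}(\Pi_lM)+2\operatorname{tr}((I-\Pi_l)\Gamma_i)\le2L^{29}\xi^{(l)}+4L^{-25}.\tag{11}$$

*The function $f$.* Let
$$\psi_{i,z}(w)=\omega^{-1}\mathbf 1\{w\text{ is not regular for }\nu_i\}+2\cdot\mathbf 1\{|\tau_i(w)|>z\}.$$
If $\nu_i$ is not $z$-good, then $E_V\psi_{i,z}>1$. By Lemma 2 and (R3), the prior mean of $\psi_{i,z}$ is at most $\omega^2+4e^{-z^2/2s^2}$. Put $z_0^2=2s^2\ln(L^{57}/\delta)$ and $z_1^2=2s^2\ln(n^3/\delta)$. Then
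$$\varphi(z_0)\ge\varphi(z_1)\ge e^{-13L^2},\qquad (L/\delta)^{-228\cot^2\theta}\lesssim\varphi(z_0),\qquad(n/\delta)^{-12\cot^2\theta}\lesssim\varphi(z_1).\tag{12}$$
Define
$$f(w)=\frac{\Pr_{x,\bar x}[c_w(x)\ne c_w(\bar x)]}\omega+\sum_i\pi_i\Big(\frac{\psi_{i,\infty}}\omega+2\ell_i\psi_{i,z_1}\Big)+L^{53}\sum_l\sum_{i\in J_l}\frac{\pi_i\,\psi_{i,z_0}}{\pi(J_l)} .$$
By (2) and (10), its prior mean is at most $2\omega+8\delta/n+12\delta/L\le\delta/8$.

Let $V$ be admissible. The four terms of $f$ give the following.

1. $E|q(x)-q(\bar x)|\le\omega$.
2. The pieces that are not $\infty$-good have weight at most $\omega$.
3. The pieces that are not $z_1$-good have $\sum\pi_i\ell_i\le\frac12$. By (10) they carry at most half of $\bar\Delta$.
4. In each $J_l$, the pieces that are not $z_0$-good have relative weight at most $L^{-53}$.

By items 1–3 and Lemma 5(a),
$$\mathrm{dis}(V)\lesssim\sum_{i\ z_1\text{-good}}\pi_i\Delta_i+\omega.\tag{13}$$
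Let $g'=\varphi(z_0)L^{-C}$ with a sufficiently large $C$, and let $X=\{x:q(x)\ge2g'\}$. Call a piece *settled* if $\xi_i\le L^{-23}$. We bound the sum in (13) separately over the two kinds of pieces.

*Settled pieces.* By Lemma 5(d), their contribution is $\lesssim(\bar\mu(X)+\eta)/\varphi(z_1)$.

*Unsettled pieces.* Good pieces have $\Delta_i\lesssim1$, so it suffices to bound the total weight of the unsettled pieces. If they all survive every level, this weight is at most $\eta$. Otherwise let $l$ be the first level for which $J_l\setminus J_{l+1}$ contains an unsettled index. Then all unsettled indices lie in $J_l$, and (11) gives $\xi^{(l)}\ge3L^{-53}$.

Since $\xi_j\le1$, the indices with $\xi_j\ge L^{-53}$ have relative weight at least $2L^{-53}$ in $J_l$. By item 4, at least half of this weight is $z_0$-good. For each such $j$, Lemma 5(b) and (1) give $1\lesssim\Delta_j$. Then Lemma 5(c) and (12) give $\varphi(z_0)\lesssim\int q\,d\nu_j$. As $\nu_j(X)\ge\int q\,d\nu_j-2g'$, the choice of $g'$ yields $\varphi(z_0)\lesssim\nu_j(X)$. Summing over $j$,
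$$\varphi(z_0)\,\pi(J_l)\lesssim\bar\mu(X).$$
So the unsettled pieces also contribute $\lesssim(\bar\mu(X)+\eta)/\varphi(z_1)$.

By item 1, $\bar\mu(X)\le\mu\{q\ge g'\}+\omega/g'$. Therefore
$$\varphi(z_1)\,\mathrm{dis}(V)\lesssim\mu\{q\ge g'\}+\omega/g' .$$
When $\mathrm{dis}(V)\ge e^{-L^2}$, the left side is at least $e^{-14L^2}$, while $\omega/g'\le e^{-L^3/4}$. So the last term can be dropped. By (12), the lemma holds for a sufficiently large $C_1$. □
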